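# Symplectic packing determines the worst-case weight of the Hamiltonian Jarzynski estimator for homogeneous potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hamiltonian Jarzynski estimator computes a partition function by averaging exponential work weights over deterministic trajectories with a virtual mass. Rare trajectories with large weights limit its accuracy. In this paper, we ask how small the largest weight can be made when the potential and the mass are scheduled freely, with jumps allowed. We consider homogeneous potentials, with the target of degree at least that of the initial potential, and show that the optimum is an explicit gamma-function factor divided by a symplectic packing density. When the degrees are equal, the optimum refers to trajectories that end below an arbitrarily high energy cutoff; otherwise no cutoff is needed. The formula extends to mixtures of equally high peaks in the limit of wide separation. With a standard Gaussian start and a cutoff, the optimum for a two-dimensional Gaussian target follows the Fibonacci staircase, and that for two distant standard Gaussian peaks in $N$ dimensions tends to $2^{N-1}$. For harmonic potentials, and flows whose Lipschitz constants grow polynomially with the cutoff, the same packing problem locates the threshold at which the variance diverges.

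## I. Introduction

The Jarzynski equality [1] expresses a free energy difference $\Delta F$ through the work $W$ done in a nonequilibrium process. At unit temperature it reads
$$\langle w\rangle=1,\qquad w:=e^{-(W-\Delta F)}. \tag{1}$$
An estimator based on Eq. (1) converges slowly when rare trajectories carry large weights $w$.

Ishida and Hasegawa [2] proposed the Hamiltonian Jarzynski estimator (HJE), which replaces Langevin trajectories by deterministic ones with a virtual momentum and a time-dependent virtual mass. They obtained $w\equiv1$ for the translation and scaling of a harmonic potential, and they observed good performance on multimodal targets. Their construction raises the question of whether large weights can be removed for other targets. More precisely, what is the smallest bound on $w$ that a schedule of the potential and the mass can guarantee?

Earlier limits on such dynamics rest on the conservation of phase-space volume. Deng *et al.* [3] bounded the variance of $w$ from below by matching energy shells that enclose equal volumes, and derived a criterion for its divergence. Reference [4] gives a similar bound for volume-preserving normalizing flows. Worst-case work has also been studied in one-shot thermodynamics [5].

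Hamiltonian flows obey further constraints, which were discovered by Gromov [6] and have been proposed as limits on energy extraction [7]. However, these constraints disappear when a set of small volume can be neglected [8]. Indeed, every rearrangement of a density can be approximated by mechanical flows in $L^r$ for finite $r$ [9].

In this paper, we show that the symplectic constraints survive in the largest weight and determine it exactly for homogeneous potentials. The optimum is the volume bound divided by the density with which the energy sublevel sets of the target can be packed symplectically into those of the initial system. We assume that the degree of the target is at least the initial degree, and we use an energy cutoff when the two are equal. For a Gaussian start the volume bound is at most $\sqrt2$, whereas the true optimum can be exponential in the dimension. For harmonic potentials and polynomially conditioned flows, we also replace the sufficient criterion of Ref. [3] by a sharp threshold. The packing densities in our examples are taken from the literature. What we add is the equivalence between the two problems.

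## II. Method

Let $z=(q,p)\in\mathbb R^{2N}$. Following Ref. [2], we consider
$$H(z;t)=U(q;t)+\frac{|p|^2}{2m(t)},\qquad t\in[0,\tau],$$
with $U(q;0)=U_{\rm init}(q)$ and $U(q;\tau)=U_{\rm end}(q)$. We denote the initial and final Hamiltonians by $H_0,H_1$ and their masses by $m_0,m_1$. We put $\mathcal Z_j=\int e^{-H_j}dz$, so that $e^{-\Delta F}=\mathcal Z_1/\mathcal Z_0$.

A *protocol* consists of finitely many stages on which $U$ and $m>0$ are smooth, and all its trajectories must exist throughout, in both time directions. Jumps are allowed between stages and at $t=0,\tau$, as is usual for optimal protocols [10]. A protocol is *regular* if $\nabla^2U(q;t)$ is bounded on $\mathbb R^N\times(0,\tau)$.

The flow map $\Phi$ of a protocol is a symplectomorphism of $\mathbb R^{2N}$. Initial states have density $e^{-H_0}/\mathcal Z_0$, and the trajectory that ends at $z$ has weight
$$w(z)=\frac{\mathcal Z_0}{\mathcal Z_1}\exp\!\big[H_0(\Phi^{-1}z)-H_1(z)\big]. \tag{2}$$
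For a cutoff $E_c\le\infty$, we define the optimal worst-case weight
$$M(E_c):=\inf_{\text{protocols}}\ \sup_{H_1(z)\le E_c}w(z), \tag{3}$$
where the infimum includes the choice of $m_0$ and $m_1$.

A bound $w\le M$ on all trajectories has three consequences. The variance of $w$ is at most $M-1$. By the Chernoff bound, $3M\delta^{-2}\log(2/\delta')$ trajectories give relative error at most $\delta<1$ with probability at least $1-\delta'$. Accepting each final state with probability $w/M$ produces exact samples of the target at rate $1/M$. If the trajectories above a finite cutoff are given weight zero, the relative bias is the equilibrium probability of $H_1>E_c$, which decays exponentially for the potentials below.

We call a potential $V$ *homogeneous of degree* $\alpha\in(0,\infty)$ if it is continuous, positive away from the origin, and satisfies $V(\lambda q)=\lambda^\alpha V(q)$ for $\lambda>0$. A potential of degree $\infty$ is a hard container: it vanishes on the unit sublevel set of such a $V$ and is $+\infty$ outside.

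Throughout, $U_{\rm init}$ is homogeneous of degree $\alpha_0<\infty$, and
$$e^{-U_{\rm end}(q)}=\sum_{i=1}^K e^{-V_i(q-s\mu_i)}. \tag{4}$$
Here the points $\mu_i$ are distinct, $s>0$ sets their separation, and the $V_i$ are homogeneous of a common degree $\alpha_1\ge\alpha_0$. For $K=1$ we take $\mu_1=0$, and only then do we allow $\alpha_1=\infty$.

The geometry enters through the sets
$$X_i=\{V_i(q)+|p|^2/2\le1\},\qquad Y=\{U_{\rm init}(q)+|p|^2/2<1\}.$$
Let $c$ be the infimum of the numbers $\sigma$ for which symplectic embeddings, defined near the $X_i$, map the $X_i$ to disjoint subsets of $\sqrt\sigma\,Y$. The *packing density* is
$$\eta:=\frac{\sum_i|X_i|}{c^N|Y|}\in(0,1], \tag{5}$$
where $|\cdot|$ denotes volume. Finally, we put
$$n_j:=N\Big(\frac12+\frac1{\alpha_j}\Big),\qquad g(n):=\frac{n^ne^{-n}}{\Gamma(n+1)}.$$
The number $n_j$ is the mean energy in a single well of degree $\alpha_j$.

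## III. Theoretical analysis

### A. Worst-case weight

First, we evaluate Eq. (3).

**Theorem 1.** *For the potentials of Section II, let*
$$M_*:=\frac1\eta\,\frac{g(n_1)}{g(n_0)}. \tag{6}$$

*(a) Suppose that the sets $\{q:V_i(q-s\mu_i)\le n_1\}$ are pairwise disjoint. Then every protocol has a trajectory with final energy at most $n_1$ and weight at least $M_*$.*

*(b) Let $E_c\ge n_1$, and suppose that $E_c<\infty$ or $\alpha_0<\alpha_1$. If $K=1$, then $M(E_c)=M_*$. If $K\ge2$, then $M(E_c)\to M_*$ as $s\to\infty$. The same holds when only regular protocols of a prescribed duration $\tau$ are allowed.*

Part (a) is proved in Appendix A, and part (b) in Appendices B to D.

Conservation of volume alone gives the bound $g(n_1)/g(n_0)$. By Binet's form of Stirling's formula, $g(n)$ decreases and $\sqrt n\,g(n)$ increases. Therefore,
$$1\le \frac{g(n_1)}{g(n_0)}\le\sqrt{\frac{n_0}{n_1}},$$
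and the right-hand side is at most $\sqrt2$ for a Gaussian start. Any larger loss comes from $1/\eta$. Part (a) uses only that $\Phi$ is symplectic, so it also applies to leapfrog discretizations.

Part (b) does not follow from the existence of a good embedding alone. The rescaled copies of a folded image need not be nested, whereas one flow has to serve all energies. Moreover, that flow must come from a potential and a scalar mass, and it must be controlled on the whole phase space when $E_c=\infty$. Appendices B and C resolve these two points.

The resulting protocols are finite sequences of harmonic traps, some with one added cosine potential. As they approach the optimum, their mass ratio tends to
$$\frac{m_1}{m_0}=\frac1{c^2}\Big(\frac{n_0^{n_0}}{n_1^{n_1}}\Big)^{2/N}.$$
For one-dimensional harmonic potentials, this is the rule of Ref. [2] that the mass be inversely proportional to the variance.

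### B. Divergence of the variance

Next, we fix the end masses and consider the moments
$$Q_\nu(E_c):=\big\langle w^\nu\,\mathbf 1_{\{H_1\le E_c\}}\big\rangle,\qquad \nu>1.$$
A large weight contributes little to a moment if it is confined to a very small set. This requires a flow that is very sensitive to its initial conditions, so we keep track of a Lipschitz constant $\Lambda\ge1$ of $\Phi^{-1}$ on $\{H_1\le E_c\}$.

**Theorem 2.** *Let $U_{\rm init}$ and $U_{\rm end}$ be positive definite quadratic forms, fix $m_0$ and $m_1$, and put $\kappa=c\sqrt{m_1/m_0}$. The following hold for all $E_c\ge1$, with a constant $C$ that depends only on $H_0$, $H_1$ and $\nu$.*

*(a) Every protocol satisfies*
$$Q_\nu(E_c)\ge C^{-1}(\Lambda^2E_c)^{-N}e^{[(\nu-1)\kappa-\nu]E_c}. \tag{7}$$
*In particular, if $\kappa>\nu/(\nu-1)$, then $\langle w^\nu\rangle=\infty$ for every regular protocol.*

*(b) If $\kappa<\nu/(\nu-1)$, there is a regular protocol, depending on $E_c$, with $\Lambda\le CE_c^{\,C}$ and $Q_\nu(E_c)\le C$.*

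The proof is given in Appendix E. Thus, among protocols with $\Lambda$ polynomial in $E_c$, the variance can be kept bounded as $E_c\to\infty$ when $\kappa<2$, and it cannot when $\kappa>2$. In this notation, the volume criterion of Ref. [3] gives divergence only when $\kappa\eta^{1/N}\ge2$.

## IV. Model systems

In this section, we evaluate Eq. (6) for three families of targets with $U_{\rm init}=|q|^2/2$, so that $Y$ is a ball.

We use the $N$th Ekeland–Hofer capacity [11]. It is monotone under the embeddings considered here and scales as an area. For an ellipsoid with principal symplectic areas $a_1,\dots,a_N$, it is the $N$th smallest of the positive integer multiples of the $a_i$, counted with repetition. For a product of $N$ discs of area $a$, it is $Na$. In particular, it is $2\pi$ for $Y$.

### A. Anisotropic harmonic potential

Let $U_{\rm end}=\frac12\sum_i\omega_i^2q_i^2$ with $\omega_1\le\dots\le\omega_N$. Then $X_1$ is an ellipsoid with areas $2\pi/\omega_i$, and $M(E_c)=1/\eta$ for $N\le E_c<\infty$.

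For $N=2$, put $a=\omega_2/\omega_1$. McDuff and Schlenk [12] computed the infimal area $c_{\rm MS}(a)$ of a ball that admits an embedding of the ellipsoid with areas $(1,a)$. Its graph begins with the Fibonacci staircase. We have $c=c_{\rm MS}(a)/\omega_2$ and $1/\eta=c_{\rm MS}(a)^2/a$.

Let $f_0,f_1,\ldots=1,1,2,5,13,34,\dots$, and put $a_j=(f_{j+1}/f_j)^2$ and $a_j'=f_{j+2}/f_j$. Both sequences converge to $a_\infty=(7+3\sqrt5)/2$. Theorem 1.1.2 of Ref. [12] gives
$$M(E_c)=\begin{cases}a/a_j,& a_j\le a\le a_j',\\ a_{j+1}/a,& a_j'\le a\le a_{j+1},\\ (a+1)^2/(9a),& a_\infty\le a\le7,\\ 1,& a\ge289/36.\end{cases} \tag{8}$$
Between $7$ and $289/36$, the value is $1$ outside finitely many intervals, which are listed in Ref. [12]. The first extrema are as follows.

| $a$ | $1$ | $2$ | $4$ | $5$ | $25/4$ | $13/2$ | $169/25$ |
|---|---|---|---|---|---|---|---|
| $M(E_c)$ | $1$ | $2$ | $1$ | $5/4$ | $1$ | $26/25$ | $1$ |

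Thus a more anisotropic target can be easier. At $a=4$, the weights below any cutoff can be bounded by a number arbitrarily close to $1$, while at $a=2$ some weight is always at least $2$.

This gain requires anharmonic intermediate potentials. Quadratic protocols have affine flows, and an affine embedding needs a ball of area at least $a$. For such protocols, Appendix A gives a weight of at least $a$.

Equation (8) can also be obtained without a cutoff. If we start from $U_{\rm init}=|q|^\alpha/2$ with $\alpha<2$, Theorem 1 applies with $E_c=\infty$. As $\alpha\uparrow2$, the set $Y$ lies between two dilates of the ball whose factors tend to $1$. Hence $M(\infty)$ converges to Eq. (8).

To illustrate Theorem 2, take $m_0=m_1$ and compare the frequencies $(0.4,0.9)$ and $(0.3,1.2)$. These targets have the same density of states, so no volume criterion distinguishes them. The first has $\kappa=20/9>2$, and every regular protocol has infinite variance. The second has $\kappa=5/3<2$, and Theorem 2(b) applies to the variance.

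In any dimension, if $\omega_N\le2\omega_1$, the capacity of $X_1$ is $2\pi/\omega_1$. The linear embedding is then optimal, so $c=1/\omega_1$ and
$$M(E_c)=\prod_{i=1}^N\frac{\omega_i}{\omega_1}.$$
This also holds for $E_c=\infty$, because linear symplectic maps are realized exactly (Appendix C, Step 1).

### B. Gaussian mixture model

Next, let every $V_i$ be $|q|^2/2$. Then $\eta$ is the supremum of the fraction of a ball that can be filled symplectically by $K$ equal balls. For $N=2$, these fractions were found in Refs. [6,13,14]. For $2\le E_c<\infty$, they give the following limits.

| $K$ | $2$ | $3$ | $4$ | $5$ | $6$ | $7$ | $8$ | $\ge9$ |
|---|---|---|---|---|---|---|---|---|
| $\lim_{s\to\infty}M(E_c)$ | $2$ | $4/3$ | $1$ | $5/4$ | $25/24$ | $64/63$ | $289/288$ | $1$ |

In any dimension, two disjoint balls of unit area require a ball of area at least $2$ [6], and $2^N$ of them fit into every larger ball [13]. Hence, for $N\le E_c<\infty$,
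$$\lim_{s\to\infty}M(E_c)=\frac{2^N}{K},\qquad 2\le K\le2^N. \tag{9}$$
For $N\ge3$ and larger $K$, see the conjecture of Ref. [15] and the recent preprint [16]. We do not use either.

By Theorem 1(a), these values are already lower bounds when the peaks are more than $2\sqrt{2N}$ apart. In the bimodal experiment of Ref. [2], every protocol therefore has a weight of at least $2$ once the displacement exceeds $2$. Reference [2] describes such a process as approximately a pair of independent parallel transports, each of which can have constant weight. Equation (9) shows that this description misses a factor $2^{N-1}$ in the worst case.

### C. Independent anharmonic coordinates

Finally, let $U_{\rm end}=\sum_i|q_i|^\alpha$ with $\alpha>2$, where $\alpha=\infty$ stands for a hard cube. No cutoff is needed. With $\theta=1/2+1/\alpha$, we obtain
$$M(\infty)=\big[e\,g(\theta)\big]^N, \tag{10}$$
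which is $(2e/\pi)^{N/2}$ for the cube.

For $N=1$, the set $X_1$ is a convex planar region of some area $S$. Area is the only obstruction in the plane, so $\eta=1$ and Theorem 1 gives Eq. (10). Running the same protocol in every coordinate proves the upper bound for all $N$.

Conversely, $X_1$ contains the product of the $N$ planar regions of energy at most $1/N$. The interior of each is symplectomorphic to a disc of area $SN^{-\theta}$, so the capacity gives $2\pi c\ge SN^{1-\theta}$. Substituting this bound and
$$|X_1|=\frac{S^N\Gamma(\theta+1)^N}{\Gamma(N\theta+1)},\qquad |Y|=\frac{(2\pi)^N}{N!}$$
into Eq. (6) proves the lower bound.

Thus coupling the coordinates during the protocol cannot reduce the largest weight at all, although the volume bound stays below $\sqrt2$ in every dimension.

## V. Concluding remarks

We have determined the optimal worst-case weight of the HJE for homogeneous potentials with $\alpha_0\le\alpha_1$, and for widely separated mixtures of equally high peaks, using a cutoff when $\alpha_0=\alpha_1$. The virtual mass corrects the overall mismatch of phase-space volume. What remains is a bounded factor due to the different degrees and the reciprocal of a packing density.

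Three limitations should be noted. First, the upper bounds are existence results. The protocols are designed with knowledge of the target, and we do not bound their number of stages. Second, a large worst-case weight does not by itself force a large variance or sample size. We establish a connection with the variance only in the setting of Theorem 2. Third, when $\alpha_0=\alpha_1$, our lower bound holds without a cutoff, but we have not proved in general that it is then sharp. The simplest open case is whether $M(\infty)=1$ for a two-dimensional Gaussian target with frequency ratio $4$.

## Appendix A: Lower bound on the weight

We first set up the scaling used in all the proofs. Define
$$\tilde H=\min_iV_i(q-s\mu_i)+\frac{|p|^2}{2m_1},\qquad \Sigma_E=\{\tilde H\le E\},\qquad h=U_{\rm init}+\frac{|p|^2}2.$$
Equation (4) gives
$$\tilde H-\log K\le H_1\le\tilde H. \tag{A1}$$

The linear map $D^j_E(q,p)=(E^{1/\alpha_j}q,\sqrt{m_jE}\,p)$ multiplies the symplectic form by $\sqrt{m_j}\,E^{n_j/N}$. With $A_r=\bigcup_i\big(X_i+(r\mu_i,0)\big)$ and $r(E)=sE^{-1/\alpha_1}$, we have
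$$\Sigma_E=D^1_EA_{r(E)},\qquad H_0\circ D^0_E=E\,h.$$
Integrating each peak over its energy shells gives
$$\mathcal Z_0=m_0^{N/2}\,\Gamma(n_0+1)\,|Y|,\qquad \mathcal Z_1=m_1^{N/2}\,\Gamma(n_1+1)\sum_i|X_i|.$$

For $\sigma>0$, define $b_\sigma(E)$ by
$$\sqrt{m_0}\;b_\sigma(E)^{n_0/N}=\sigma\sqrt{m_1}\,E^{n_1/N}.$$
With $x=b_\sigma(n_1)$, these formulas and Eq. (5) give
$$\frac{\mathcal Z_0}{\mathcal Z_1}\,e^{x-n_1}=\Big(\frac\sigma c\Big)^N\frac{g(n_1)}{\eta}\,\frac{\Gamma(n_0+1)}{x^{n_0}e^{-x}}. \tag{A2}$$

By the definition of $b_\sigma$, the correspondence
$$S_E[\varphi]:=D^0_{b_\sigma(E)}\circ\big(\sigma^{-1/2}\varphi\big)\circ(D^1_E)^{-1}$$
is a bijection of the set of symplectomorphisms of $\mathbb R^{2N}$ onto itself. It satisfies
$$H_0\big(S_E[\varphi](D^1_Ey)\big)=b_\sigma(E)\,h\big(\varphi(y)/\sqrt\sigma\big). \tag{A3}$$

Suppose that the $K$ pieces of $\Sigma_E$ are disjoint. We claim that every protocol satisfies
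$$\max_{\Sigma_E}H_0\circ\Phi^{-1}\ge b_c(E). \tag{A4}$$
Otherwise, the maximum is smaller than $b_\sigma(E)$ for some $\sigma<c$. Write $\Phi^{-1}=S_E[\varphi]$. Equation (A3) then shows that $\varphi$ maps disjoint translates of the $X_i$ into $\sqrt\sigma\,Y$, which contradicts the definition of $c$.

Now take $E=n_1$ and a maximizer $z$ in Eq. (A4). By Eq. (A1), $H_1(z)\le n_1$. Hence $w(z)$ is at least the quantity in Eq. (A2) with $\sigma=c$. Since $x^{n_0}e^{-x}\le n_0^{n_0}e^{-n_0}$, we obtain $w(z)\ge M_*$. This proves Theorem 1(a).

## Appendix B: One map for all energies

Let $\mathrm{Ham}_c$ be the group of maps generated by compactly supported Hamiltonians on $\mathbb R^{2N}$. These Hamiltonians need not have the mechanical form. All paths of maps below are continuous and piecewise smooth.

We use the standard isotopy extension property. A path of symplectic embeddings of a finite disjoint union of compact star-shaped sets, starting at the inclusion, is induced by a path in $\mathrm{Ham}_c$. Indeed, its velocity field has a Hamiltonian on a simply connected neighborhood of each moving piece, and this Hamiltonian can be cut off.

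Fix $\ell$ so large that the pieces of $A_\ell$ lie in disjoint closed balls of a common radius about the points $(\ell\mu_i,0)$. Translating the pieces gives a path $P_r\in\mathrm{Ham}_c$ with
$$P_r=\mathrm{id}\quad(r\le\ell),\qquad P_rA_r=A_{\min(r,\ell)}.$$
For $K=1$, the set $A_r$ does not depend on $r$, and we take $P_r=\mathrm{id}$.

The first lemma is a version of the extension after restriction principle [11].

**Lemma 1.** *If $\sigma>c$, there is a path $\varphi_u\in\mathrm{Ham}_c$, $u\in[0,1]$, with $\varphi_0=\mathrm{id}$ and $\varphi_1(A_\ell)\subset\sqrt\sigma\,Y$.*

*Proof.* Let $e_i$ be embeddings of the $X_i$ into $\sqrt\sigma\,Y$ with disjoint images. For $0<u\le1$, the embeddings $y\mapsto e_i(uy)/u$ are symplectic, and their images are disjoint because $uX_i\subset X_i$.

Write each of them as the sum of its center $e_i(0)/u$ and its shape $[e_i(uy)-e_i(0)]/u$. The shape extends smoothly to $u=0$, where it is the symplectic matrix $De_i(0)$. This matrix can be joined to the identity in $\mathrm{Sp}(2N,\mathbb R)$. Along this entire deformation, the shapes map the $X_i$ into a fixed ball.

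Decrease $u$ until the centers are farther apart than the diameter of that ball. Freeze the centers and deform the shapes to the inclusions. Then move the centers to $(\ell\mu_i,0)$. Collisions can be avoided because the space of configurations of $K$ distinct points in $\mathbb R^{2N}$ is connected: we dilate the configuration, follow a sufficiently dilated path, and contract. Reversing the whole path and applying isotopy extension proves the lemma. ∎

The second lemma combines embeddings at different energies. Related arguments turn a family of embeddings into one embedding of an increasing union [17]. Here we also keep track of a separate target set at each energy.

**Lemma 2.** *Let $\psi_E$, $E\in[E_-,E_+]\subset(0,\infty)$, be a path of symplectomorphisms. Let $B$ be nondecreasing and lower semicontinuous, and suppose that $H_0\circ\psi_E<B(E)$ on $\Sigma_E$ for every $E$. Then there is $\chi\in\mathrm{Ham}_c$, supported in $\{H_0<B(E_+)\}$, such that the single map $\Psi=\chi\circ\psi_{E_+}$ satisfies*
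$$H_0\circ\Psi<B(E)\ \text{ on }\Sigma_E\quad\text{for every }E\in[E_-,E_+].$$

*Proof.* Regard $E$ as time, and let $G_E$ be a Hamiltonian that generates $\psi_E$. The compact set
$$\mathcal K=\{(E,\psi_Ez):E_-\le E\le E_+,\ z\in\Sigma_E\}$$
lies in the relatively open set $\{(E,x):H_0(x)<B(E)\}$. Choose a smooth function $\zeta(E,x)$ that has compact support in this open set and equals $1$ near $\mathcal K$. Let $\chi$ be the flow of $\zeta G_E$, run from $E_+$ down to $E_-$.

Let $z\in\Sigma_E$. For $E'\ge E$, the point $(E',\psi_{E'}z)$ lies in $\mathcal K$. The trajectory that starts at $\psi_{E_+}z$ therefore reaches $\psi_Ez\in\{H_0<B(E)\}$ at time $E$. At all remaining times $E'\le E$, the vector field is supported inside $\{H_0<B(E)\}$, so the trajectory cannot leave this set. ∎

## Appendix C: Realization by a protocol

Approximation of Hamiltonian maps on compact sets by shears and by mechanical flows is known [9,18], and Ref. [9] also uses the periodicity of a harmonic trap to reverse time. We need, in addition, bounds on the whole phase space. We obtain them from plane waves, as in Barron's approximation theorem [19].

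For a compactly supported Hamiltonian $F_u$ with spatial Fourier transform $\hat F_u$, define
$$I_l=(2\pi)^{-2N}\int du\int|k|^l\,|\hat F_u(k)|\,dk,\qquad l=1,2,$$
where $u$ runs over the time interval of the flow.

**Lemma 3.** *Let $\chi\in\mathrm{Ham}_c$ be generated by $F$, and let $L\in\mathrm{Sp}(2N,\mathbb R)$. For any $H_0$, $H_1$ and $\tau$, there are regular protocols with $\Phi_j^{-1}=\chi_j\circ L$, where $\chi_j\to\chi$ uniformly on compact sets and*
$$\sup_z|\chi_j(z)-z|\le I_1+1,\qquad \mathrm{Lip}(\chi_j)\le e^{I_2+1}.$$

*Proof.* It suffices to use unit mass and an arbitrary duration. Multiplying the Hamiltonian by a positive constant adjusts the duration, and the jumps at the two ends do not move the state.

*Step 1: Linear maps.* Consider the traps $|p|^2/2+q^T\mathsf Aq/2$, where $\mathsf A$ is positive definite and $\mathsf A^{1/2}$ has rational eigenvalues. Their flows are periodic, so negative times can be replaced by positive ones. The maps produced by finite sequences of these traps therefore form the connected Lie subgroup whose Lie algebra is generated by these Hamiltonians.

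Such matrices $\mathsf A$ are dense among the positive definite ones. Hence the Lie algebra contains $|p|^2$ and $q^T\mathsf Aq$ for every symmetric $\mathsf A$. Poisson brackets then give $q^T\mathsf Ap$, $p^T\mathsf Ap$ and $q^T\mathsf{AB}p$ for all symmetric $\mathsf A,\mathsf B$. The products $\mathsf{AB}$ span all matrices, so we obtain every quadratic Hamiltonian. Thus every element of $\mathrm{Sp}(2N,\mathbb R)$ is realized exactly.

*Step 2: One plane wave.* Let $f(z)=\xi\cos(k\cdot z+\phi)$ with $k\ne0$. Choose a symplectic matrix $L_k$ such that the first position coordinate of $L_kz$ is $k\cdot z$, and let $R_t$ be the flow of $|z|^2/2$. We apply $L_k$, then run the Hamiltonian
$$\frac{|z|^2}2-\frac\xi\delta\cos(q_1+\phi)$$
for a time $\delta$, and then apply $(R_\delta L_k)^{-1}$.

In the moving coordinates $y=(R_tL_k)^{-1}z$, the middle stage has the Hamiltonian $-(\xi/\delta)\cos(k_t\cdot y+\phi)$, where $k_t\to k$ as $t\to0$. The total map is the time-$\delta$ flow of this Hamiltonian. As $\delta\to0$, its inverse therefore converges on compact sets to the time-one map of $f$. This inverse moves every point by at most $|\xi|\max_t|k_t|$. By Gronwall's inequality, its Lipschitz constant is at most $\exp(|\xi|\max_t|k_t|^2)$.

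*Step 3: General $F$.* Extend $F_u$ periodically from a centered cube of side $\Pi$ whose interior contains its support. The flow is unchanged inside the cube. The Fourier series of the extension is a sum of plane waves with $k\in(2\pi/\Pi)\mathbb Z^{2N}$ and amplitudes $\xi_k(u)=\Pi^{-2N}|\hat F_u(k)|$. Because $\hat F_u$ decays rapidly, uniformly in $u$, the Riemann sums satisfy
$$\int du\sum_k\xi_k(u)|k|^l\to I_l\qquad(\Pi\to\infty).$$

For fixed $\Pi$, the truncated series converge in $C^2$, so their flows converge uniformly. For a fixed truncation, divide the time interval into short steps. In each step, apply the flows of the individual waves one after another, with frozen coefficients. This first-order splitting converges uniformly, since the vector fields and their derivatives are bounded. The sums of $|\xi||k|^l$ over its factors, with the step length included in $\xi$, converge to the corresponding time integrals.

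Finally, replace each factor by its approximation from Step 2. Displacement bounds and logarithms of Lipschitz bounds add under composition. Choosing $\Pi$, the truncation, the step length and $\delta$ in this order gives maps $\chi_j$ with the stated properties. Each $\chi_j^{-1}$ is the flow map of a finite sequence of the above stages. Appending $L^{-1}$ by Step 1 completes the proof. ∎

Conjugation by $D^j_E$ or by a dilation preserves $\mathrm{Ham}_c$. Hence Lemma 3 applies to every map $\chi\circ S_E[\varphi]$ with $\chi,\varphi\in\mathrm{Ham}_c$, with $L=S_E[\mathrm{id}]$.

## Appendix D: Upper bound on the weight

We prove Theorem 1(b). Fix $\sigma>c$ and $0<\epsilon<1/2$, and take $\varphi_u$ from Lemma 1. Choose $m_1/m_0$ so that $b:=b_\sigma$ satisfies $b(n_1)=n_0$. Put $d=n_0-n_1\ge0$. By concavity,
$$b(E)=n_0(E/n_1)^{n_1/n_0}\le E+d.$$
Equation (A2) becomes $(\mathcal Z_0/\mathcal Z_1)e^d=(\sigma/c)^NM_*$.

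It suffices to find, for all large $s$, a regular protocol with
$$H_0\circ\Phi^{-1}\le H_1+d+3\epsilon\quad\text{on }\{H_1\le E_c\}. \tag{D1}$$
Indeed, Eq. (2) then gives $w\le(\sigma/c)^Ne^{3\epsilon}M_*$ on this set. Letting $\sigma\downarrow c$ and $\epsilon\downarrow0$, and using part (a), proves the theorem. When $K=1$, the problem does not depend on $s$.

In each of the two cases below, we fix an energy $E_1>\epsilon$ independently of $s$. We then take $s$ so large that
$$r(E_1)\ge\ell,\qquad H_1\ge\tilde H-\epsilon\ \text{ on }\Sigma_{E_1}.$$
The second condition can be met because, on each piece of $\Sigma_{E_1}$, the other terms of Eq. (4) tend uniformly to zero.

*Case 1: $E_c<\infty$.* Put $E_1=E_c+\log K$, so that $\{H_1\le E_c\}\subset\Sigma_{E_1}$. By Eq. (A3), the path
$$\psi_E=S_E[\varphi_1\circ P_{r(E)}],\qquad \epsilon\le E\le E_1,$$
satisfies the hypothesis of Lemma 2 with $B=b$. The resulting map $\Psi$ obeys
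$$H_0\circ\Psi\le b\big(\max(\tilde H,\epsilon)\big)\le H_1+d+2\epsilon\quad\text{on }\Sigma_{E_1}. \tag{D2}$$
Since $\Sigma_{E_1}$ is compact, Lemma 3 gives Eq. (D1).

*Case 2: $E_c=\infty$ and $\alpha_0<\alpha_1$.* Now $b$ grows sublinearly, which leaves room at high energies to undo the embedding. Choose $T>1$ such that
$$h\big(\varphi_u(y)/\sqrt\sigma\big)<T\quad\text{for all }u\in[0,1],\ y\in\bigcup_{0\le r\le\ell}A_r.$$
Fix $E_1\ge1+2\log K$ such that $Tb(E)\le E/2$ for $E\ge E_1$.

After choosing $s$, take $E_+\ge E_1+1$, and if $K\ge2$ take it so large that $r(E_+)\le\ell$. Let $u(E)$ equal $1$ for $E\le E_1$, equal $0$ for $E\ge E_1+1$, and be linear in between. By Eq. (A3), Lemma 2 applies on $[\epsilon,E_+]$ to
$$\psi_E=S_E[\varphi_{u(E)}\circ P_{r(E)}],\qquad B(E)=\begin{cases}b(E),&E\le E_1,\\ Tb(E),&E>E_1.\end{cases}$$
The resulting map $\Psi=\chi\circ S_{E_+}[\mathrm{id}]$ satisfies Eq. (D2). We claim that it also satisfies
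$$H_0\circ\Psi\le\tilde H/2\quad\text{outside }\Sigma_{E_1}. \tag{D3}$$

For $E_1<\tilde H\le E_+$, this follows from Lemma 2, and for $\tilde H=\infty$ it is trivial. Suppose that $\tilde H(z)=\lambda E_+$ with $1<\lambda<\infty$. Then
$$z=D^1_{E_+}\big(\lambda^{1/\alpha_1}y_q,\ \lambda^{1/2}y_p\big)$$
for some $(y_q,y_p)\in\bigcup_{0\le r\le\ell}A_r$. Since $\lambda^{\alpha_0/\alpha_1}\le\lambda$, Eq. (A3) and homogeneity give
$$H_0\big(S_{E_+}[\mathrm{id}]z\big)\le\lambda Tb(E_+)\le\tilde H(z)/2.$$
The map $\chi$ either fixes this point or keeps it in $\{H_0<Tb(E_+)\}$. This proves Eq. (D3). Because $E_1\ge2\log K$, Eqs. (A1), (D2) and (D3) give $H_0\circ\Psi\le H_1+d+2\epsilon$ everywhere.

Take the protocols of Lemma 3 for $\Psi$. The distance $|\Phi_j^{-1}z-\Psi z|$ is bounded uniformly in $j$ and $z$. For bounded $v$, homogeneity and continuity give $H_0(x+v)\le\frac32H_0(x)+C'$ with a constant $C'$. Hence
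$$H_0\circ\Phi_j^{-1}\le\tfrac34\tilde H+C'\le H_1$$
outside $\Sigma_{E_2}$ for every $j$, where $E_2=\max\{E_1,4(C'+\log K)\}$. On the compact set $\Sigma_{E_2}$, the convergence $\Phi_j^{-1}\to\Psi$ is uniform. Thus Eq. (D1) holds for large $j$.

## Appendix E: Moments for harmonic potentials

We prove Theorem 2. Here $\tilde H=H_1$, the set $\Sigma_E=\sqrt E\,\Sigma_1$ is an ellipsoid, and $b_c(E)=\kappa E$. Since $\Phi$ preserves volume,
$$Q_\nu(E_c)=\frac{\mathcal Z_0^{\nu-1}}{\mathcal Z_1^{\nu}}\int_{\Sigma_{E_c}}e^{(\nu-1)H_0(\Phi^{-1}z)-\nu H_1(z)}\,dz. \tag{E1}$$
The constant $C$ may change from line to line.

*Part (a).* We thicken one unfavorable trajectory, in the spirit of the Lipschitz form of the non-squeezing problem [20]. By Eq. (A4), some $z_*\in\Sigma_{E_c}$ has $H_0(\Phi^{-1}z_*)\ge\kappa E_c$.

Shrink $\Sigma_{E_c}$ toward $z_*$ by the factor $1/(\Lambda E_c)$. By convexity, the shrunken set lies in $\Sigma_{E_c}$. Its volume is $|\Sigma_1|(\Lambda^2E_c)^{-N}$, and its image under $\Phi^{-1}$ has diameter at most $C/\sqrt{E_c}$. Since $\sqrt{H_0}$ is a norm, $H_0\circ\Phi^{-1}\ge\kappa E_c-C$ on the shrunken set. Restricting Eq. (E1) to it proves Eq. (7).

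For a regular protocol, Gronwall's inequality bounds $\Lambda$ independently of $E_c$. Letting $E_c\to\infty$ proves the divergence.

*Part (b).* Choose $\sigma>c$ with $\kappa':=\sigma\sqrt{m_1/m_0}<\nu/(\nu-1)$. Apply Lemma 2 on $[1,E_c]$ to $\psi_E=S_E[\varphi_1]$ and $B(E)=\kappa'E$. We obtain $\Psi=\chi\circ\psi_{E_c}$ with $H_0\circ\Psi\le\kappa'(H_1+1)$ on $\Sigma_{E_c}$.

This path is self-similar: $\psi_E(z)=\sqrt E\,\psi_1(z/\sqrt E)$. In the proof of Lemma 2, we may therefore take $G_E(x)=G_1(x/\sqrt E)$ and $\zeta(E,x)=\zeta(1,x/\sqrt E)$, with functions independent of $E_c$. Replacing a function $f$ by $f(\cdot/\sqrt E)$ divides $\int|k|^2|\hat f|\,dk$ by $E$. Hence $\chi$ has
$$I_2\le C\int_1^{E_c}\frac{dE}E=C\log E_c.$$

Write $\psi_1=\chi'\circ L$, where $\chi'\in\mathrm{Ham}_c$ is generated by $F'_u$. Then $\psi_{E_c}\circ L^{-1}$ is generated by $E_cF'_u(\cdot/\sqrt{E_c})$, whose $I_2$ does not depend on $E_c$. Thus $\Psi\circ L^{-1}$ has $I_2\le C+C\log E_c$.

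Lemma 3 now provides a regular protocol with $\Lambda\le CE_c^{\,C}$ and
$$H_0\circ\Phi^{-1}\le\kappa'(H_1+1)+1\quad\text{on }\Sigma_{E_c}.$$
The integrand of Eq. (E1) is then at most $Ce^{-[\nu-(\nu-1)\kappa']H_1}$. This function is integrable over $\mathbb R^{2N}$, so $Q_\nu(E_c)\le C$.

## References

[1] C. Jarzynski, Phys. Rev. Lett. **78**, 2690 (1997).

[2] N. Ishida and Y. Hasegawa, *Accelerated Jarzynski estimator with deterministic virtual trajectories*, arXiv:2103.00529.

[3] J. Deng, A. M. Tan, P. Hänggi, and J. Gong, *Merits and qualms of work fluctuations in classical fluctuation theorems*, arXiv:1608.07025.

[4] F. Draxler, S. Wahl, C. Schnörr, and U. Köthe, *On the universality of volume-preserving and coupling-based normalizing flows*, arXiv:2402.06578.

[5] O. Dahlsten *et al.*, *Entropic equality for worst-case work at any protocol speed*, arXiv:1504.05152.

[6] M. Gromov, Invent. Math. **82**, 307 (1985).

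[7] H. Qin *et al.*, *Gromov ground state in phase space engineering for fusion energy*, Phys. Rev. E (2025).

[8] A. B. Katok, Math. USSR Izv. **7**, 535 (1973).

[9] B. Kazandjian, E. Pozzoli, and M. Sigalotti, *Orbits and attainable Hamiltonian diffeomorphisms of mechanical Liouville equations*, arXiv:2509.24960.

[10] T. Schmiedl and U. Seifert, Phys. Rev. Lett. **98**, 108301 (2007).

[11] I. Ekeland and H. Hofer, Math. Z. **200**, 355 (1989); **203**, 553 (1990).

[12] D. McDuff and F. Schlenk, Ann. of Math. **175**, 1191 (2012), arXiv:0912.0532.

[13] D. McDuff and L. Polterovich, Invent. Math. **115**, 405 (1994).

[14] P. Biran, Geom. Funct. Anal. **7**, 420 (1997).

[15] K. Siegel and Y. Yao, *On symplectic packing problems in higher dimensions*, arXiv:2312.13224.

[16] OpenAI, *Symplectic ball packings in higher dimensions*, preprint (2026), github.com/openai/math.

[17] Á. Pelayo and S. Vũ Ngọc, *Hofer's question on intermediate symplectic capacities*, Proc. London Math. Soc. **110**, 787 (2015).

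[18] P. Berger and D. Turaev, *Generators of groups of Hamiltonian maps*, arXiv:2210.14710.

[19] A. R. Barron, IEEE Trans. Inf. Theory **39**, 930 (1993).

[20] K. Sackel, A. Song, U. Varolgunes, and J. J. Zhu, *On certain quantifications of Gromov's nonsqueezing theorem*, Geom. Topol. **28**, 1113 (2024).
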